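# A Short Convergence Proof for Recursive Maximum Likelihood with Dependent Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Schwartz, Gannot, Habets and Noam asserts that their recursive maximum-likelihood (RML) algorithm converges, as the step-size vanishes, to a process along which the Kullback-Leibler divergence (KLD) decreases. The theorem is false as printed, so it cannot be proved at full strength. In a correctly specified model that meets all of its assumptions, the algorithm follows the KLD uphill. We state a corrected theorem and prove it by one summation by parts, a counting bound and the Arzelà–Ascoli theorem. Counterexamples show that none of the corrections can be omitted. The result extends to box constraints, and its hypotheses are verified for a class of mixing models with stationary ergodic data.**

## I. Introduction

In a state-space model, the likelihood of a new observation depends on the parameter in two ways: directly, and through the filter that summarizes the past. RML estimates the parameter online by taking one gradient step per observation. In its standard form it propagates both the filter and the filter derivative [2], [3]. Simplified gradients have long been known to be able to destroy convergence [4].

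RML is usually analyzed by comparison with an ordinary differential equation (ODE). Dependence in the noise is handled either by a Poisson equation [5] or by martingale and weak-convergence methods [6]. Hidden Markov models are treated in [3], and Markov-switching autoregressions, including constant step-sizes, in [7]. Nonlinear models with particle filters are treated in [8].

A more elementary approach works with time averages and compactness. It originates in the averaging principle [9] and appears in stochastic approximation in [10]–[12]. Summation by parts is applied to averaging noise in [13]. Massé and Ollivier [14] use time averages to prove local convergence, with decreasing steps, for algorithms that carry a state and its derivative. Necessary and sufficient noise conditions for decreasing steps are given in [15].

Schwartz, Gannot, Habets and Noam [1] study a model in which past observations feed back into the state. Their main result, [1, Theorem 9], is false. We prove its conclusion after four changes:

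1. The filter derivative, which their algorithm discards, is restored.
2. The scores are required to obey a law of large numbers.
3. The forgetting assumption is replaced by a fading-memory condition.
4. Convergence is along subsequences, unless the ODE has a unique solution.

For each change, we give a counterexample in which only the other three are made.

The argument in [1] uses a tightness lemma, the Skorokhod representation, two martingale theorems and time blocks of slowly growing length. Our proof uses none of these, and no Poisson equation. It localizes in the parameter instead of in time, which reduces the problem to the single pathwise inequality (15). The tools are classical, and the closing compactness step is that of [9], [10].

Sec. II reviews the claim of [1], and Sec. III describes the corrected algorithm. The results are stated in Sec. IV, the counterexamples are in Sec. V, and the main proof is in Sec. VI. Sec. VII concludes.

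## II. Estimation in the Hidden-Data Model

### A. Problem Formulation

Let $\mathcal Z_n=(z_1,\dots,z_n)$ be the observations, with true conditional densities $h_n(z_n|\mathcal Z_{n-1})$. The model has a parameter $\theta\in\mathbb R^d$, an initial state density $\pi_0$, transition densities $\phi_n$ and observation densities $m_n$. Both $\phi_n$ and $m_n$ may depend on finitely many past observations, which we suppress. Write

$$q_n(x',x;\theta)=\phi_n(x|x';\theta)\,m_n(z_n|x;\theta).$$

If the parameter $\vartheta_n$ is used at time $n$, the filter $\pi_n$ and the predictive log-likelihood $\Lambda_n$ are given by

$$\gamma_n(x;\theta)=\int q_n(x',x;\theta)\pi_{n-1}(x')\,dx',\tag{1a}$$

$$\Lambda_n(\vartheta_1,\dots,\vartheta_n)=\log\int\gamma_n(x;\vartheta_n)\,dx,\qquad \pi_n=e^{-\Lambda_n}\gamma_n(\cdot\,;\vartheta_n).\tag{1b}$$

Throughout, $\Lambda_n$ is taken to be continuously differentiable, with differentiation permitted under the state integrals. Let $\nabla_i$ be the gradient in $\vartheta_i$. The score and the conditional KLD are

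$$S_n(\theta)=\sum_{i=1}^n\nabla_i\Lambda_n(\theta,\dots,\theta),\qquad \bar k_n(\theta)=E\{\log h_n(z_n|\mathcal Z_{n-1})-\Lambda_n(\theta,\dots,\theta)\}\ge0.\tag{2}$$

For a deterministic $\theta_0^\epsilon=\theta_0$ and $0<\epsilon\le1$, we consider recursions and their interpolations

$$\theta_n^\epsilon=\theta_{n-1}^\epsilon+\epsilon Y_n^\epsilon,\qquad \theta^\epsilon(t)=\theta^\epsilon_{\lfloor t/\epsilon\rfloor}.\tag{3}$$

### B. The Published Theorem - a Review

The algorithm [1, (21)] treats the stored filter $\pi_{n-1}$ as a constant when differentiating. By Fisher's identity, its step is

$$Y_n^\epsilon=\nabla_n\Lambda_n(\theta_1^\epsilon,\dots,\theta_{n-1}^\epsilon,\theta_{n-1}^\epsilon).\tag{4}$$

Assumptions 2–8 of [1] are as follows.

- **(S2)** $\bar k_n$ is differentiable, and $\bar k_n\to\bar k$ and $\nabla\bar k_n\to\nabla\bar k$ uniformly.
- **(S3), (S4), (S6)** The normalized version of $\gamma_n(x;\theta)$, the score $S_n$, and the densities $\phi_n,m_n$, respectively, are continuous in $\theta$, uniformly in $n$ and $\theta$, with probability one (w.p.1).
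- **(S5)** If the fixed-$\theta$ filter is restarted at a given time from two different densities, the resulting difference in $\nabla\bar k_n$ tends to zero uniformly in $\theta$ as $n\to\infty$.
- **(S7)** The family $\{Y_n^\epsilon\}$ is uniformly integrable.
- **(S8)** $E\,S_n(\theta)=-\nabla\bar k_n(\theta)$.

The claim of [1, Theorem 9] is that $\theta^\epsilon(\cdot)$ then converges in distribution to a process $\theta(\cdot)$ for which $\bar k(\theta(t))$ decreases w.p.1. We read "decreases" in the weak sense.

## III. Recursive ML with the Filter Derivative

The step (4) retains one of the $n$ terms of the score (2). The corrected step retains all of them:

$$Y_n^\epsilon=\sum_{i=1}^n\nabla_i\Lambda_n(\theta_1^\epsilon,\dots,\theta_{n-1}^\epsilon,\theta_{n-1}^\epsilon).\tag{5}$$

This is the standard RML step [3], [7], and it can be computed online. Start from $\dot\pi_0=0$ and put

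$$\dot\gamma_n=\int\big(\pi_{n-1}\nabla_\theta q_n+q_n\dot\pi_{n-1}\big)dx',\qquad Y_n^\epsilon=\frac{\int\dot\gamma_n}{\int\gamma_n}\bigg|_{\theta^\epsilon_{n-1}},\qquad \dot\pi_n=\frac{\dot\gamma_n-\pi_n\int\dot\gamma_n}{\int\gamma_n}\bigg|_{\theta^\epsilon_n}.$$

By the chain rule, $\dot\pi_n$ is the derivative of $\pi_n$ under a common shift of all its parameters, which gives (5). Setting $\dot\pi_n\equiv0$ gives (4).

Both steps have the form

$$Y_n^\epsilon=G_n(\theta_0^\epsilon,\dots,\theta_{n-1}^\epsilon),\tag{6}$$

where $G_n$ is a random continuous function that does not depend on $\epsilon$. Define the *frozen step* $A_n(v)=G_n(v,\dots,v)$. For (5), $A_n=S_n$.

## IV. Convergence of the Algorithm

### A. Regularity Conditions

For a compact set $K$, an integer $L\ge1$ and $\delta>0$, let

$$\rho_n=\sup|G_n(\vartheta_0,\dots,\vartheta_{n-1})-A_n(v)|,\qquad \bar\rho_N=\frac1N\sum_{n\le N}\rho_n.$$

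The supremum is over all $v,\vartheta_0,\dots,\vartheta_{n-1}\in K$ with $|\vartheta_i-v|\le\delta$ for $i\ge n-L$. Decreasing $\delta$ cannot increase $\rho_n$.

**Assumption 1** (Fading memory). *For every compact $K$ and $\eta>0$ there are $L$ and $\delta$ such that $\limsup_N\Pr\{\bar\rho_N>\eta\}\le\eta$.*

This is an averaged version of a familiar notion [16], and it takes the place of (S3)–(S6). It combines continuity in the last $L$ parameters with forgetting of the earlier ones. Proposition 6 derives it from conditions on the model.

**Definition 2.** *The frozen steps average to $g$ at $v$ if*

$$M_N(v)=\frac1N\max_{n\le N}\Big|\sum_{i\le n}\big(A_i(v)-g(v)\big)\Big|\longrightarrow0\quad\text{in probability}.\tag{7}$$

Condition (7) holds whenever $n^{-1}\sum_{i\le n}A_i(v)\to g(v)$ w.p.1, because $s_n=o(n)$ implies $\max_{n\le N}|s_n|=o(N)$.

### B. Convergence Theorem

For a continuous $g:\mathbb R^d\to\mathbb R^d$, let $d_T^\epsilon$ be the uniform distance on $[0,T]$ from $\theta^\epsilon(\cdot)$ to the set of solutions on $[0,T]$ of

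$$\dot\theta=g(\theta),\qquad\theta(0)=\theta_0.\tag{8}$$

**Theorem 3.** *Consider (3) and (6) under Asm. 1, and let $g$ be continuous.*

*(a) If (S7) holds and (7) holds at every $v$, then $d_T^\epsilon\to0$ in probability as $\epsilon\to0$, for every $T$.*

*(b) If in addition $g=-\nabla\bar k$, then every sequence $\epsilon\to0$ has a subsequence along which $\theta^\epsilon(\cdot)$ converges in distribution. W.p.1 the limit solves (8) and satisfies*

$$\frac d{dt}\bar k(\theta(t))=-|\dot\theta(t)|^2\le0.\tag{9}$$

*If (8) has a unique solution, the whole family converges to it in probability, uniformly on bounded intervals.*

*(c) Conversely, if $d_T^\epsilon\to0$ in probability for every $T$, then (7) holds at $v=\theta_0$.*

*Proof.* See Sec. VI. □

Part (c) shows that (7) is necessary for the recursion to follow the ODE from every starting point. The corrected form of [1, Theorem 9] is the following.

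**Corollary 4.** *Use the step (5). Assume (S2), (S7), (S8), Asm. 1, and that for every $\theta$*

$$\frac1n\sum_{i\le n}\big(S_i(\theta)-E\,S_i(\theta)\big)\to0\quad\text{w.p.1}.\tag{10}$$

*Then the conclusions of Theorem 3(b) hold.*

*Proof.* Since $A_n=S_n$, conditions (S2), (S8) and (10) give (7) with $g=-\nabla\bar k$. It remains to check that $g$ is continuous. Take $L,\delta$ from Asm. 1 with $\eta<1$. For $v,v'\in K$ with $|v-v'|\le\delta$ we have $|A_n(v)-A_n(v')|\le\rho_n$. Averaging over $n$ gives $|g(v)-g(v')|\le\eta$. □

**Comment 1.** Theorem 3 also applies to the published step (4), whose field $g$ is the time average of $\nabla_n\Lambda_n$. If $\phi_n$ does not depend on the previous state, then (4) and (5) both equal $S_n(\theta^\epsilon_{n-1})$, and (S4) implies Asm. 1 with $L=1$. In that case Corollary 4 holds for the published algorithm, with (10) as the only added assumption.

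The next statement replaces [1, Corollary 10].

**Corollary 5.** *Let $H=\prod_j[a_j,b_j]$, with $a_j<b_j$, contain $\theta_0$, and project each iterate onto $H$. Theorem 3(a), (b) and Corollary 4 remain true, with (9) holding almost everywhere. Here a solution is a Lipschitz path in $H$, starting at $\theta_0$, such that for every $j$ and almost every $t$,*

$$\dot\theta^j\le g^j(\theta)\ \text{ if }\theta^j>a_j,\qquad \dot\theta^j\ge g^j(\theta)\ \text{ if }\theta^j<b_j.\tag{11}$$

*The solution is unique if $g$ is Lipschitz on $H$.*

*Proof.* See App. A. □

The last result assumes none of Asm. 1, (S7) or (10), and it allows a misspecified model.

**Proposition 6.** *Let $(z_n)_{n\in\mathbb Z}$ be stationary and ergodic, and let $\phi_n,m_n$ depend on $n$ only through a finite window of observations. Suppose that $m_n>0$, that $E|\log\int m_1\,dx|<\infty$ for each $\theta$, and that $\bar k_n$ converges pointwise to a differentiable $\bar k$. Suppose that on each ball of parameters, $\ell_n=\log q_n$ is $C^2$ in $\theta$ and*

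$$c\le\phi_n\le1/c,\qquad|\nabla\ell_n|\le B_n,\qquad|\nabla^2\ell_n|\le B_n^2$$

*for all states. Here $0<c<1$, and $B_n$ is a fixed function of the window with $EB_n^2<\infty$.*

*Then, with the step (5), $\theta^\epsilon(\cdot)$ converges in probability, uniformly on bounded intervals, to the unique solution of (8) with $g=-\nabla\bar k$.*

*Proof.* See App. B. □

## V. Counterexamples

Each example satisfies (S2)–(S8) and violates the conclusion of [1, Theorem 9]. We use the density

$$p(z;u)=\tfrac12(1+u\operatorname{sgn}z),\qquad z\in[-1,1],\quad|u|<1.$$

It is affine in $u$, and $\operatorname{sgn}z$ has mean $u$ under it. Put $\beta=1/16$ and

$$k_*(\theta)=-\tfrac12\log(1-\beta^2\sin^2\theta).$$

This function has a global minimum at $0$ and increases strictly to a global maximum at $\pi/2$.

In all four examples, $\theta$ enters $q_n$ through at most two factors. These factors are bounded above and away from zero, and have bounded, uniformly continuous derivatives. Together with the formulas for $\Lambda_n$ below, this gives (S3), (S4) and (S6)–(S8). We check (S2) and (S5) in each case.

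### A. Omitting the Filter Derivative

Let $x=(a,b)\in[-1,1]^2$, let $\pi_0$ be uniform, and set

$$\phi(a,b|a',b';\theta)=p(a;\tfrac12\sin\theta)\,p(b;\tfrac12\operatorname{sgn}a'),\qquad m(z|a,b;\theta)=p(z;\tfrac12\operatorname{sgn}b-\beta\sin\theta).$$

The variable $a$ occurs only in the first factor of $\phi m$. Hence the $a$-marginal of $\pi_{n-1}$ is $p(a;\frac12\sin\vartheta_{n-1})$, whatever the data and the earlier filter. The predicted mean of $\operatorname{sgn}b_n$ is therefore $\frac14\sin\vartheta_{n-1}$, and for $n\ge2$,

$$\Lambda_n=\log p(z_n;\,2\beta\sin\vartheta_{n-1}-\beta\sin\vartheta_n).\tag{12}$$

A restart has no effect on $\Lambda_n$ two steps later, so (S5) holds.

Let the data be independent and uniform on $[-1,1]$, which is the model at $\theta=0$. Then $\bar k_n=k_*$ for $n\ge2$, so (S2) holds. By (12),

$$S_n(\theta)=\frac{\beta\operatorname{sgn}z_n\,\cos\theta}{1+\beta\operatorname{sgn}z_n\,\sin\theta},\qquad \nabla_n\Lambda_n(\theta,\dots,\theta)=-S_n(\theta).$$

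Thus, for $n\ge2$, the published step (4) is exactly $-S_n(\theta^\epsilon_{n-1})$. Asm. 1 holds with $L=1$, and the strong law gives (7) with $g=+k_*'$. By Theorem 3(a), the limit solves $\dot\theta=+\bar k'(\theta)$. From any $\theta_0\in(0,\pi/2)$, the KLD increases strictly and tends to its global maximum.

The corresponding error is in [1, (65c)]. That equation identifies the gradient taken with the stored filter held fixed with the gradient taken through the filter recursion.

### B. Omitting the Law of Large Numbers

Let the states be independent and uniform on $[-1,1]$, and let $m(z|x;\theta)=p(z;\beta\sin\theta)$. Then $\Lambda_n=\log p(z_n;\beta\sin\vartheta_n)$. The steps (4) and (5) coincide, and (S5) and Asm. 1 are immediate.

Draw one fair sign $\sigma$, and let $z_n=\sigma U_n$, where the $U_n$ are uniform on $[0,1]$ and all these variables are independent. The data are stationary. For $n\ge2$ we have $h_n(z_n|\mathcal Z_{n-1})=1$, so $\bar k_n=\log2+k_*$ and (S2) holds.

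Take $\theta_0=0$. Applied conditionally on $\sigma$, Theorem 3(a) gives the limit

$$\dot\theta=\frac{\beta\sigma\cos\theta}{1+\beta\sigma\sin\theta}.$$

Its solution moves from $0$ toward $\sigma\pi/2$, so the KLD increases strictly w.p.1.

The corresponding error is [1, (75)], which bounds $|E\{\xi X\}|$ by a multiple of $|E\{X\}|$ for bounded $\xi$. Dependence of the limiting ODE on the ergodic component is discussed in [17].

### C. Omitting Fading Memory

Let the state at time $n$ be a list of signs $(\sigma_n,\dots,\sigma_{2n})$. To obtain a density, encode the list in the integer part of $x_n\in[0,2^{n+1})$ and draw the fractional part uniformly at each step. The transition deletes $\sigma_{n-1}$ and appends two independent signs of mean $2\beta\sin\theta$. Let $m_n=p(z_n;\sigma_n/2)$.

The sign $\sigma_n$ is created at time $\lceil n/2\rceil$ and affects only $z_n$. Hence

$$\Lambda_n=\log p(z_n;\beta\sin\vartheta_{\lceil n/2\rceil}).$$

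A restart at time $m$ has no effect for $n>2m$, so (S5) holds. With independent uniform data on $[-1,1]$ we have $\bar k_n=k_*$, and (S2) and (10) hold.

For $n\ge2$, the corrected step (5) is $S_n(\theta^\epsilon_{\lceil n/2\rceil})$. This equals $-k_*'(\theta^\epsilon_{\lceil n/2\rceil})$ plus a bounded martingale difference. By Doob's inequality, the accumulated noise on $[0,T]$ is $O(\sqrt\epsilon)$ in $L^2$. Every limit in distribution therefore solves

$$\dot\theta(t)=-k_*'(\theta(t/2)).$$

Take $\theta_0\in(0,\pi/2)$, and choose $c>0$ with $k_*'(v)\ge cv$ on $[0,\theta_0]$. The path decreases while it is positive. If it stayed positive forever, integration over $[t,2t]$ would give $\theta(2t)\le(1-ct)\theta(t)$, which is impossible for $t>1/c$.

The path thus has a first zero $\tau$, and $\dot\theta(\tau)=-k_*'(\theta(\tau/2))<0$. The KLD is zero at $\tau$ and positive immediately afterwards.

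### D. Omitting Uniqueness

Take the states of Sec. V-B and $m(z|x;\theta)=p(z;u(\theta))$. Choose a compactly supported $C^1$ function $u$ with $|u|\le\frac12$ and $(\log(1+u))'=\sqrt{|\theta|}$ on $[-\frac14,\frac14]$. Let the data be independent and uniform on $[0,1]$. Then $\Lambda_n=\log\frac{1+u(\vartheta_n)}2$ and $\bar k_n=-\log\frac{1+u}2$, so (S2), (S5), (10) and Asm. 1 hold.

Start from $\theta_0=-\frac14$. While $|\theta_n^\epsilon|\le\frac14$, the numbers $y_n=\theta_n^\epsilon/\epsilon^2$ obey $y_{n+1}=F(y_n)$, where $F(y)=y+\sqrt{|y|}$. The map $F$ is a bijection from $(-\infty,-1]$ onto $(-\infty,0]$, with $F(y)\ge y+1$ there. The backward orbits of $0$ and of $-\frac14$ therefore tend to $-\infty$. Placing $y_0=-1/(4\epsilon^2)$ on these orbits defines two sequences $\epsilon\to0$.

Along the first sequence, the iterates reach $0$ and stay there. Along the second, $y_n$ reaches $-\frac14$ and jumps to $\frac14$. Before that, $\sqrt{|y_n|}$ falls by at least $\frac12$ per step, and afterwards it grows by at least $\frac14$ per step. Hence $\theta_n^\epsilon\ge\frac14$ within $3/\epsilon$ steps.

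Thus $\sup_{t\le4}\theta^\epsilon(t)$ equals $0$ along one sequence and is at least $\frac14$ along the other. The family does not converge, contrary to [1, Lemma 12].

## VI. Proof of the Main Theorem

We compare the actual steps with the frozen steps at finitely many parameter values (Sec. VI-A). This shows that the accumulated error vanishes (Sec. VI-B), and compactness completes the proof (Sec. VI-C). The superscript $\epsilon$ is dropped from $\theta_n$ and $Y_n$.

### A. Decomposing the Error

Assume the hypotheses of part (a). Fix $T>0$, let $N=\lfloor T/\epsilon\rfloor$, and put

$$V=\epsilon\sum_{i\le N}|Y_i|,\qquad\Delta=\epsilon\max_{i\le N}|Y_i|,\qquad R=\max_{n\le N}\Big|\epsilon\sum_{i\le n}\big(Y_i-g(\theta_{i-1})\big)\Big|.$$

By (S7), $EV\le CT$ for a constant $C$. Also $\Delta\to0$ in probability, because for $\alpha>0$,

$$\Pr\{\Delta>\alpha\}\le\frac T\alpha\sup_iE\big\{|Y_i|\,\mathbf 1_{|Y_i|>\alpha/\epsilon}\big\}\to0.$$

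Fix $r,\eta>0$ and work on the event $\{V\le r\}$. There $\theta_0,\dots,\theta_N$ lie in the closed ball $K$ of radius $r$ about $\theta_0$. Write $\|g\|=\max_K|g|$. Take $L,\delta$ from Asm. 1, and decrease $\delta$ so that $|g(v)-g(v')|\le\eta$ for $v,v'\in K$ with $|v-v'|\le\delta$.

Choose a $\delta/4$-net $v_1,\dots,v_J$ in $K$, and divide the functions $(\delta/2-|\theta-v_j|)_+$ by their sum. This gives weights $\psi_j\ge0$ on $K$ that sum to one and have a common Lipschitz constant $\kappa$. Each $\psi_j$ vanishes beyond distance $\delta/2$ from $v_j$. None of these choices depends on $\epsilon$.

With $D_{ij}=A_i(v_j)-g(v_j)$, we have

$$Y_i-g(\theta_{i-1})=\sum_j\psi_j(\theta_{i-1})D_{ij}+e_i,\tag{13}$$

$$e_i=\sum_j\psi_j(\theta_{i-1})\big[Y_i-A_i(v_j)+g(v_j)-g(\theta_{i-1})\big].\tag{14}$$

### B. The Limit of $R$

**Lemma 7.** *$R\to0$ in probability as $\epsilon\to0$.*

*Proof.* Let $M=\max_jM_N(v_j)$, which tends to zero in probability by (7). The partial sums $Q_{nj}=\epsilon\sum_{i\le n}D_{ij}$ satisfy $|Q_{nj}|\le TM$ for $n\le N$. Summation by parts gives

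$$\epsilon\sum_{i\le n}\psi_j(\theta_{i-1})D_{ij}=\psi_j(\theta_{n-1})Q_{nj}-\sum_{i<n}\big[\psi_j(\theta_i)-\psi_j(\theta_{i-1})\big]Q_{ij}.$$

The path has length at most $r$, so the right-hand side has norm at most $TM(1+\kappa r)$.

Call an index $i\le N$ *bad* if $\epsilon\sum_{i-L<k<i}|Y_k|>\delta/2$, where $k\ge1$. Each $k$ occurs in fewer than $L$ of these sums. Hence at most $2Lr/\delta$ indices are bad. For each of them, (13) gives $\epsilon|e_i|\le\Delta+\epsilon\|g\|+2TM$.

If $i$ is not bad and $\psi_j(\theta_{i-1})>0$, then every iterate $\theta_k$ with $i-L\le k<i$ lies within $\delta$ of $v_j$. So (14) gives $|e_i|\le\rho_i+\eta$.

Adding the three contributions, on $\{V\le r\}$ we obtain

$$R\le JTM(1+\kappa r)+\frac{2Lr}\delta\big(\Delta+\epsilon\|g\|+2TM\big)+T(\bar\rho_N+\eta).\tag{15}$$

The first two terms tend to zero in probability. By Asm. 1 and Markov's inequality,

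$$\limsup_{\epsilon\to0}\Pr\{R>3T\eta\}\le\eta+CT/r.$$

Since $\eta$ and $r$ are arbitrary, the lemma follows. □

### C. Completing the Proof

*Part (a).* Define the residual of a measurable path $y:[0,T]\to K$ as

$$\sup_{t\le T}\Big|y(t)-\theta_0-\int_0^tg(y(s))\,ds\Big|.$$

Consider a sequence of such paths whose residuals tend to zero. Their integrals are $\|g\|$-Lipschitz in $t$, so by Arzelà–Ascoli a subsequence of the paths converges uniformly. Its limit solves (8). Consequently, for every $\alpha>0$, each path with a sufficiently small residual lies within $\alpha$ of a solution.

On $\{V\le r\}$, the residual of $\theta^\epsilon(\cdot)$ is at most $R+\epsilon\|g\|$. Lemma 7 gives $\limsup\Pr\{d_T^\epsilon>\alpha\}\le CT/r$. Let $r\to\infty$.

*Part (b).* The chain rule gives (9) for every solution. Since $\bar k\ge0$, we get $\int|\dot\theta|^2\le\bar k(\theta_0)$, and hence

$$|\theta(t)-\theta(s)|^2\le\bar k(\theta_0)|t-s|.$$

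Every solution therefore extends to $[0,\infty)$. The set $\mathcal O$ of global solutions is compact in the metric of locally uniform convergence.

By (a), the distance from $\theta^\epsilon(\cdot)$ to $\mathcal O$ tends to zero in probability. This proves the claim when $\mathcal O$ is a single path. In general, let $\tilde\theta^\epsilon$ be the first member of a fixed dense sequence in $\mathcal O$ that attains this distance to within $\epsilon$. The laws of $\tilde\theta^\epsilon$ live on a compact metric space, so they converge along subsequences. Along the same subsequences, $\theta^\epsilon(\cdot)$ has the same limits.

*Part (c).* Let $K$ be the closed unit ball about $\theta_0$. Given $\eta$, take $L$ and $\delta\le1$ as in Sec. VI-A. Choose $T>0$ with $T\|g\|\le\delta/2$. On $[0,T]$, every solution stays within $\delta/2$ of $\theta_0$ and within $\eta T$ of $\theta_0+tg(\theta_0)$.

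Put $\epsilon=T/N$. With probability tending to one, $d_T^\epsilon<\min(\delta/2,\eta T)$. On this event $|Y_i-A_i(\theta_0)|\le\rho_i$ for $i\le N$, and for $n\le N$,

$$\frac1N\Big|\sum_{i\le n}\big(Y_i-g(\theta_0)\big)\Big|=\frac1T\big|\theta_n-\theta_0-n\epsilon g(\theta_0)\big|\le2\eta.$$

Thus $M_N(\theta_0)\le2\eta+\bar\rho_N$, and $\limsup_N\Pr\{M_N(\theta_0)>3\eta\}\le\eta$. □

## VII. Conclusion

The convergence theorem of [1] fails for four independent reasons. Once these are repaired, its conclusion follows from the pathwise bound (15) and compactness. The same bound applies to the published algorithm, which follows the average of a truncated score. That average need not be a descent direction for the KLD, even in a correctly specified model.

## Appendix A: Proof of Corollary 5

Lemma 7 uses the update (3) only through $|\theta_i-\theta_{i-1}|\le\epsilon|Y_i|$. Projection preserves this bound, so the lemma holds with $K=H$.

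Fix a coordinate $j$. If $\theta_i^j>a_j$ for $k<i\le n$, the projection never moves this coordinate upward during those steps. Therefore

$$\theta_n^j-\theta_k^j\le\epsilon\sum_{k<i\le n}g^j(\theta_{i-1})+2R.\tag{16}$$

The symmetric lower bound holds if $\theta_i^j<b_j$ for $k<i\le n$.

If $m<n$ and $\theta_n^j>\theta_m^j$, apply (16) with the last $k\in[m,n)$ for which $\theta_k^j\le\theta_m^j$. Together with the symmetric case, this gives

$$|\theta_n^j-\theta_m^j|\le\epsilon(n-m)\|g\|+2R.$$

Any sequence of sample paths with $\epsilon\to0$ and $R\to0$ thus has a subsequence converging uniformly to a Lipschitz path. In the limit, (16) and its counterpart become the integrated form of (11), on every closed interval where the coordinate avoids the relevant endpoint. Part (a) follows as in Sec. VI-C.

For a solution, almost everywhere, $\dot\theta^j=g^j(\theta)$ between the endpoints and $\dot\theta^j=0$ at an endpoint. Hence $g\cdot\dot\theta=|\dot\theta|^2$, which gives (9) and $|\dot\theta|\le\|g\|$. The integrated form of (11) survives uniform limits, so the solution set is compact. Solutions exist from every point of $H$, by the argument above with $Y_i=g(\theta_{i-1})$ and $R=0$. They can therefore be continued indefinitely, and part (b) follows as before.

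Finally, (11) implies for any two solutions that

$$(\theta-\tilde\theta)\cdot(\dot\theta-\dot{\tilde\theta})\le(\theta-\tilde\theta)\cdot\big(g(\theta)-g(\tilde\theta)\big).$$

If $g$ is Lipschitz, Gronwall's inequality gives uniqueness. □

## Appendix B: Proof of Proposition 6

The minorization argument below is standard (see [18]), and the use of subadditivity follows [19]. Fix a ball of parameters. Constants $C$ may depend on the ball and may change from line to line.

*Derivative bounds.* Let $P_n$ be the law of $(x_0,\dots,x_n)$ with density $\pi_0\prod_{i\le n}q_i(x_{i-1},x_i;\vartheta_i)/\mathcal L_n$, where $\mathcal L_n$ is the normalizer. Then $\Lambda_n=\log\mathcal L_n-\log\mathcal L_{n-1}$, and

$$\nabla_i\log\mathcal L_n=E_n\nabla\ell_i,\qquad\nabla_j\nabla_i\log\mathcal L_n=\operatorname{Cov}_n(\nabla\ell_i,\nabla\ell_j)+\mathbf 1_{i=j}E_n\nabla^2\ell_i.$$

Under $P_n$, the reversed states form a Markov chain. Its transition density from $x_k$ to $x_{k-1}$ is proportional to $\pi_{k-1}(x_{k-1})\phi_k(x_k|x_{k-1})$. This density does not depend on $n$, and it is at least $c^2\pi_{k-1}(x_{k-1})$. Each transition therefore contracts the oscillation of a function by the factor $\lambda=1-c^2$.

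For a bounded real function $F$ of $x_0,\dots,x_j$, it follows that $E_n\{F|x_k\}$ has oscillation at most $2\|F\|_\infty\lambda^{k-j}$ for $j\le k\le n$. Conditioning on $x_{n-1}$ and on $x_{j-1}$, respectively, gives

$$|E_nF-E_{n-1}F|\le C\|F\|_\infty\lambda^{n-j}\ \ (j<n),\qquad|\operatorname{Cov}_n(\nabla\ell_i,\nabla\ell_j)|\le CB_iB_j\lambda^{j-i}\ \ (i<j).$$

Put $\mu=\lambda^{1/4}$. For $i\le j\le n$ we obtain

$$|\nabla_i\Lambda_n|\le CB_i\mu^{n-i},\qquad|\nabla_j\nabla_i\Lambda_n|\le CB_iB_j\min(\lambda^{j-i},\lambda^{n-j})\le CB_iB_j\mu^{n-i}\mu^{n-j}.\tag{17}$$

Derivatives in $\vartheta_n$ are included, since $\mathcal L_{n-1}$ does not depend on $\vartheta_n$.

*Fading memory and integrability.* Let $W_n=\sum_{1\le i\le n}\mu^{n-i}B_i$, which is bounded in $L^2$. By (17) and the mean value theorem, on the ball,

$$|G_n|\le CW_n,\qquad|\nabla S_n|\le CW_n^2,\qquad\rho_n\le CW_n\big(\delta W_n+\mu^LW_{n-L-1}\big).$$

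Hence $E\rho_n\le C(\delta+\mu^L)$, which proves Asm. 1. The first bound gives (S7) for iterates constrained to a box.

*Averaging.* We use Kingman's theorem [20]. Let $X_{m,n}$ be integrable functions of a stationary ergodic sequence, with $X_{m+1,n+1}$ the shift of $X_{m,n}$. If $X_{0,n}\le X_{0,m}+X_{m,n}$ and $EX_{0,n}\ge-Cn$, then $X_{0,n}/n$ converges to a constant w.p.1 and in $L^1$.

Let $X_{m,n}$ be the fixed-$\theta$ log-likelihood of $z_{m+1},\dots,z_n$, with the filter started from $\pi_0$ at time $m$. Every predicted state density lies in $[c,1/c]$. Thus $X_{0,n}$ is within $n\log(1/c)$ of $\sum_{i\le n}\log\int m_i\,dx$, and

$$|X_{0,n}-X_{0,m}-X_{m,n}|\le2\log(1/c).$$

Kingman's theorem applies to $X_{m,n}+2\log(1/c)$. So $l_n(\theta)=X_{0,n}/n$ converges to a constant $l(\theta)$, w.p.1 and in $L^1$. Averaging the definition of $\bar k_n$ gives $l(\theta')-l(\theta)=\bar k(\theta)-\bar k(\theta')$.

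We have $\nabla l_n=n^{-1}\sum_{i\le n}S_i$ and

$$|\nabla^2l_n|\le\frac Cn\sum_{i\le n}W_i^2\le\frac Cn\sum_{i\le n}B_i^2.$$

The last average converges to a constant by the ergodic theorem. For $\theta$ inside the ball, a unit vector $e$ and small $h>0$, Taylor's formula gives, w.p.1,

$$\limsup_n\Big|e\cdot\nabla l_n(\theta)+\frac{\bar k(\theta+he)-\bar k(\theta)}h\Big|\le Ch.$$

Letting $h\to0$ along a sequence proves (7) with $g=-\nabla\bar k$. The Hessian bound also shows that $g$ is locally Lipschitz.

*Removing the constraint.* By the bound in Sec. VI-C, the unique solution of (8) is global. Fix $T$, and take a box whose interior contains this solution on $[0,T]$. The solution also solves (11), so by Corollary 5 the projected iterates converge to it. With probability tending to one they avoid the boundary up to time $T$, and then they coincide with the unprojected iterates. □

## References

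[1] B. Schwartz, S. Gannot, E. A. P. Habets, and Y. Noam, "Recursive maximum likelihood algorithm for dependent observations," *IEEE Trans. Signal Process.*, vol. 67, no. 5, pp. 1366–1381, 2019.

[2] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*. MIT Press, 1983.

[3] F. LeGland and L. Mevel, "Recursive estimation in hidden Markov models," in *Proc. 36th IEEE Conf. Decision and Control*, 1997, pp. 3468–3473.

[4] L. Ljung, T. Söderström, and I. Gustavsson, "Counterexamples to general convergence of a commonly used recursive identification method," *IEEE Trans. Autom. Control*, vol. 20, pp. 643–652, 1975.

[5] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[6] H. J. Kushner and G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[7] V. Krishnamurthy and G. G. Yin, "Recursive algorithms for estimation of hidden Markov models and autoregressive models with Markov regime," *IEEE Trans. Inf. Theory*, vol. 48, pp. 458–476, 2002.

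[8] V. Z. B. Tadić and A. Doucet, "Asymptotic properties of recursive maximum likelihood estimation in non-linear state-space models," arXiv:1806.09571, 2018.

[9] M. A. Krasnosel'skii and S. G. Krein, "On the principle of averaging in nonlinear mechanics," *Uspekhi Mat. Nauk*, vol. 10, no. 3, pp. 147–152, 1955.

[10] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[11] J. A. Bucklew, T. G. Kurtz, and W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Trans. Inf. Theory*, vol. 39, pp. 966–978, 1993.

[12] S. D. Liu, S. Chen, and S. Zhang, "The ODE method for stochastic approximation and reinforcement learning with Markovian noise," arXiv:2401.07844, 2024.

[13] S. Laruelle and G. Pagès, "Stochastic approximation with averaging innovation applied to finance," arXiv:1007.3578, 2010.

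[14] P.-Y. Massé and Y. Ollivier, "Convergence of online adaptive and recurrent optimization algorithms," arXiv:2005.05645, 2020.

[15] I-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms," *Adv. Appl. Probab.*, vol. 28, pp. 784–801, 1996.

[16] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, pp. 1150–1161, 1985.

[17] V. S. Borkar, "Stochastic approximation in non-Markovian environments revisited," arXiv:2603.21091, 2026.

[18] R. Douc, E. Moulines, and T. Rydén, "Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime," *Ann. Statist.*, vol. 32, pp. 2254–2304, 2004.

[19] B. G. Leroux, "Maximum-likelihood estimation for hidden Markov models," *Stochastic Process. Appl.*, vol. 40, pp. 127–143, 1992.

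[20] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Roy. Statist. Soc. B*, vol. 30, pp. 499–510, 1968.
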